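\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\p}{\mathbf{p}}

\title{A Global Truncation Theorem for Bayesian Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha, Munagala and P\'al showed that a policy for a single Bayesian bandit arm keeps a $\beta$ fraction of its reward when its horizon is cut from $T$ to $\beta T$. They remarked that this fails for policies that play several arms. We determine what holds for such policies.

For arbitrary independent priors, every policy with horizon $T$ can be converted, as a black box, into a policy with horizon $S\le T$ that keeps a fraction $\frac{S(S+1)}{T(T+1)}$ of the reward of every arm. This fraction is optimal for all $S$ and $T$. In particular, if $V(T)$ is the Bayes-optimal reward, then $V(T)/(T(T+1))$ is non-increasing. When arms have budgets, the sharp bound $V(kT)\le k^2V(T)$ holds for integers $k$ but fails for ratios near $1$. There, removing an $\epsilon$ fraction of the horizon costs a $\Theta(1/\log(1/\epsilon))$ fraction of the reward in the worst case. When feedback is delayed by $\delta$ steps, the worst case of $V(2T)/V(T)$ is bounded if and only if $\delta=O(T/\log T)$.
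\end{abstract}

\section{Introduction}
In this paper we ask how strongly the optimal reward of a Multi-Armed Bandit (MAB) can depend on its horizon. In the Bayesian MAB problem~\cite{Robbins,BF}, an agent repeatedly chooses among arms whose reward distributions are known only through priors. A longer horizon helps the agent twice. There is more time to find a good arm, and there is more time to use it.

For a single arm, the question is answered by the \emph{Truncation Theorem} of Guha, Munagala and P\'al~\cite{GMP}. A single-arm policy with horizon $T$, stopped after $\beta T$ plays, keeps a $\beta$ fraction of its reward. This theorem drives their $2$-approximation for the finite horizon problem and their constant factor approximation under delayed feedback. They point out that it does not extend to \emph{global} policies, which choose adaptively among all the arms. Indeed, a global policy may earn nothing until its last step. We ask what should replace the theorem: \emph{how much of the reward of a global policy can be kept when its horizon is shortened?}

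\subsection{Problem Statement and Motivating Examples}
There are $n$ independent arms. Arm $i$ has an unknown distribution over non-negative rewards, drawn from a known prior, and its plays return i.i.d.\ samples from that distribution. A policy with horizon $T$ makes at most one play in each of $T$ steps. We write $V(T)$ for the largest expected reward of such a policy.

We also consider the two side constraints that appear in~\cite{GMP}. An arm may have a \textbf{budget}. A \emph{reward budget} caps its total payout, and a \emph{play budget} caps the number of its plays that pay. An arm may also have a \textbf{delay} $\delta_i$, in which case the outcome of a play at step $t$ can be used only from step $t+\delta_i+1$. Our goal is to compare $V(S)$ with $V(T)$, uniformly over all priors and all $n$. This comparison arises in several ways.

\medskip\noindent\textbf{1. Traffic Shortfalls:} An advertising campaign is planned for $T$ impressions, and then the supply is cut by one percent. Can the loss in revenue be much larger than one percent?

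\medskip\noindent\textbf{2. Returns to Scale:} Suppose $k$ sites with $T$ visitors each learn separately about the same content. They earn $kV(T)$ in total, and by pooling their visitors they would earn $V(kT)$. How large can the gain be?

\medskip\noindent\textbf{3. Policies that Overrun:} It is often easier to design a policy that may use $(1+\epsilon)T$ plays. What does it cost to make it feasible?

\subsection{Our Results and Techniques}
The best general bound that we know how to extract from earlier work is $V(\beta T)\ge\frac12\beta^2V(T)$, in the absence of delays. To obtain it, project the optimum onto single arms, truncate each projection, keep each with probability $\beta$, and apply the rounding of~\cite{GMP}. That rounding loses a factor $2$, which is the integrality gap of the underlying LP. The bound therefore leaves open whether removing one play out of a million can cost nearly half of the reward. Our results are as follows.

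\begin{itemize}
\item In Section~\ref{sec:global} we prove the \emph{Global Truncation Theorem}. Without budgets or delays, any policy can be shortened from $T$ to $S$ plays while keeping a fraction $\frac{S(S+1)}{T(T+1)}$ of the reward of each arm. The conversion is efficient, and it preserves irrevocability and the number of batches. As a consequence,
\[ \frac TS\;\le\;\frac{V(T)}{V(S)}\;\le\;\frac{T(T+1)}{S(S+1)}, \]
and neither bound can be improved for any $S\le T$.

\item In Section~\ref{sec:budgets} we allow budgets. The quadratic law $V(kT)\le k^2V(T)$ still holds for every integer $k$, but it is false for ratios close to $1$. A cut of $\epsilon T$ plays, which costs at most a $2\epsilon$ fraction without budgets, now costs at most an $8/\ln(1/\epsilon)$ fraction. This is tight up to a constant for play budgets. With reward budgets alone, our lower bound is weaker by a factor $\ln\ln(1/\epsilon)$.

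\item In Section~\ref{sec:delays} we allow delays of up to $\delta\le T$ steps. The worst case of $V(2T)/V(T)$ is then $\exp(\Theta(1+\frac{\delta\ln T}{T}))$. The scale $T/\log T$ enters~\cite{GMP,GM13} as a hypothesis of the analysis. Our result shows that it is the exact scale beyond which no global truncation theorem holds.
\end{itemize}

The sharp bounds use no relaxation. We run the given policy unchanged, but answer its requests for some arms by sampling from their posteriors, which takes no time on the real clock. Combined with the path accounting of~\cite{GMP}, this removes the priors from the problem. What remains is to shorten a word online so that every letter keeps a given fraction of its occurrences in expectation. To save one play, we delete a random letter and give the freed positions to the last letter of the word.

\subsection{Other Related Work}
Simulating the other arms is the standard way to project a global policy onto one arm~\cite{GM13}. Discarding arms or items at random is common in LP rounding for stochastic packing and bandits; see~\cite{DGV,FM,GMP} for this line of work. Goel, Khanna and Null~\cite{GKN} compared different horizons up to constant factors (\cite{G26a} reports that the arXiv version was withdrawn). Recently Guha~\cite{G26a,G26b} has given refined truncation bounds for terminal selection and for delayed bandits with small caps. These bounds concern collections of single-arm policies.

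Structural results on Bayesian bandits mostly describe how the optimum varies with the prior~\cite{BF,Yu}. Frazier and Powell~\cite{FP} study the failure of diminishing returns to measurements in ranking and selection. Delays and batches have also been studied extensively for additive regret~\cite{JGS,PRCS,GHRZ}. Additive bounds say little about the ratios considered here, whose worst cases have many arms and small expected rewards.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $H$ is an integer at least as large as every horizon under discussion, and $x_+=\max\{x,0\}$. For ease of notation, rewards take finitely many values. Given a policy $\Pp$, we write $N_i$ for the random number of plays of arm $i$, and $R_i(\Pp)$ for the expected reward from that arm. There are no delays until Section~\ref{sec:delays}.

\medskip\noindent\textbf{Posterior Spaces and Budgets.} The state $u$ of an arm records its outcomes so far. A play in state $u$ has expected payout $r_u\ge0$ and leads to state $v$ with probability $\p_{uv}$. We have
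\begin{equation}\label{eq:super}
r_u\;\ge\;\sum_v\p_{uv}\,r_v ,
\end{equation}
with equality if there is no budget. The reason is that, given $u$, the next two outcomes have the same law, while the remaining budget can only shrink. Our positive results use only \eqref{eq:super} and the independence of the arms.

\medskip\noindent\textbf{Tapes and Path Accounting.} The \emph{tape} of an arm is the sequence of states $u_0,u_1,\dots,u_H$ that it would visit if played $H$ times. The tapes of different arms are independent. The next lemma is the accounting of~\cite[Claim~1]{GMP}, extended to \eqref{eq:super} by the Doob decomposition.

\begin{lemma}\label{lem:acct}
For each arm $i$ there is a concave non-decreasing function $G_i$ on $[0,H]$, determined by the tape of $i$ and with $G_i(0)=0$, such that $R_i(\Pp)=\E[G_i(N_i)]$ for every policy $\Pp$. Without budgets, $G_i$ is linear.
\end{lemma}
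\begin{proof}
Let $a_s=r_{u_{s-1}}-\sum_v\p_{u_{s-1}v}\,r_v$ for $1\le s<H$, and let $a_H=r_{u_{H-1}}$. These numbers are non-negative, and by telescoping,
\[ \E\Big[\sum_{s\ge t}a_s\;\Big|\;u_0,\dots,u_{t-1}\Big]=r_{u_{t-1}}. \]
The event $N_i\ge t$ is determined by $u_0,\dots,u_{t-1}$, the other tapes and the coins of the policy. Hence
\[ R_i(\Pp)=\sum_t\E\big[\mathbf 1\{N_i\ge t\}\,r_{u_{t-1}}\big]=\E\Big[\sum_s a_s\min\{N_i,s\}\Big]. \]
Set $G_i(x)=\sum_sa_s\min\{x,s\}$. Without budgets, only $a_H$ can be non-zero.
\end{proof}

\noindent\textbf{Filters.} An execution of $\Pp$ produces a sequence $w=w_1w_2\cdots$ of arms, which we call its \emph{requests}.

\begin{definition}
A \emph{filter} reads the requests one at a time and declares each to be \emph{real} or \emph{virtual}, using only its own coins and the requests read so far. It may halt $\Pp$ at any request, and it may finish with some \emph{extra} real plays. Once an arm has had a virtual request, it receives no further real play.
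\end{definition}

A filter turns $\Pp$ into a new policy $\Pp'$. A real request is answered by playing the arm. A virtual request is answered by sampling a transition from $\p_{u\cdot}$, where $u$ is the state of the arm as seen by $\Pp$, and it uses no time step. Let $N_i'$ be the number of real plays of arm $i$.

\begin{lemma}\label{lem:sim}
Suppose that $\E[N_i']\ge cN_i$ for every fixed request sequence of $\Pp$, where the expectation is over the coins of the filter. If there are no budgets, or if the filter makes no extra plays, then $R_i(\Pp')\ge c\,R_i(\Pp)$.
\end{lemma}
\begin{proof}
Consider the process in which virtual requests are also answered from the tapes. Given the past, the next state on a tape has law $\p_{u\cdot}$, and no real play reads a tape after a virtual request has done so. The history of this process therefore has the same law as the history of $\Pp'$, and we may compute $R_i(\Pp')$ from it.

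In this process $\Pp$ receives the answers it would receive without the filter. So the filter reads a sequence $w$ that is determined by the tapes and the coins of $\Pp$, and these are independent of the coins of the filter. The real plays of $i$ read a prefix of its tape, and the event $N_i'\ge t$ is decided without reading $u_t$. The proof of Lemma~\ref{lem:acct} thus gives $R_i(\Pp')=\E[G_i(N_i')]$.

If $N_i>0$ then $G_i(N_i')\ge(N_i'/N_i)\,G_i(N_i)$. In the first case this holds by linearity. In the second it holds by concavity, since $N_i'\le N_i$. Average first over the coins of the filter, and then over everything else.
\end{proof}

\noindent\textbf{Idealized Arms.} Two devices simplify our lower bounds. Suppose that the reward distribution of an arm is determined by a parameter $\theta$ from a finite set. A \emph{hint} is a bit $b(\theta)$ that is included in the feedback of the $s$-th play of the arm, for a fixed $s$. An arm without a reward budget may also be \emph{silent}: it pays $\mu(\theta)$ per play, but the policy does not observe the payment. Appendix~\ref{app:hints} shows that both devices can be removed.

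\begin{lemma}\label{lem:hints}
For any instance with hints and silent arms, and any $\zeta>0$, there is an ordinary instance with the same budgets and delays whose optimal reward is within $\zeta$ of the original at every horizon up to $H$.
\end{lemma}

\section{The Global Truncation Theorem}
\label{sec:global}
In this section there are no budgets. A policy is \emph{irrevocable}~\cite{FM} if the plays of each arm are consecutive. It uses $Q$ \emph{batches} if it submits at most $Q$ lists of plays, and sees the outcomes of a list only after submitting it. The lengths of the lists may be chosen adaptively.

\begin{theorem}[The Global Truncation Theorem]\label{thm:main}
Let $1\le S\le T$. For every policy $\Pp$ with horizon $T$, there is a policy $\Pp'$ with horizon $S$ such that, for every arm $i$,
\[ R_i(\Pp')\;\ge\;\frac{S(S+1)}{T(T+1)}\,R_i(\Pp). \]
The policy $\Pp'$ runs $\Pp$ once as a black box, with $\mathrm{poly}(T)$ additional operations and sampled transitions. If $\Pp$ is irrevocable, or uses $Q$ batches, then the same holds for $\Pp'$.
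\end{theorem}

We say that an arm has \emph{rank} $k$ in an execution if it is the $k$-th distinct arm to be requested. The rank of an arm is known at its first request. Figure~\ref{fig:shorten} shows a filter that saves one play.

\begin{figure}[htbp]
\centerline{\framebox{\small
\begin{minipage}{5.8in}
\begin{enumerate}
\item Choose $\kappa$ uniformly from $\{1,\dots,T+1\}$.
\item Run $\Pp$ for $T-1$ requests, or until it stops. Requests for the arm of rank $\kappa$, if there is one, are virtual. All other requests are real.
\item If $\Pp$ makes a $T$-th request, for arm $J$, halt $\Pp$ without answering it. If $J$ does not have rank $\kappa$, make one extra play of $J$ for each virtual request in Step 2.
\end{enumerate}
\end{minipage}}}
\caption{\label{fig:shorten}The filter \textbf{Shorten}.}
\end{figure}

\begin{proof}
\textbf{Shorten} makes at most $T-1$ real plays. We claim that for every request sequence and every arm $i$,
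\begin{equation}\label{eq:one}
\E[N_i']\;\ge\;\frac{T-1}{T+1}\,N_i .
\end{equation}
If there is no $T$-th request, or if $i\ne J$, then $N_i'=N_i$ unless $i$ has rank $\kappa$. In this case $\E[N_i']=\frac{T}{T+1}N_i$.

Now consider $J$, and let $j$ be its rank. Let $\nu_k$ be the number of requests for the arm of rank $k$, with $\nu_k=0$ if there is no such arm. If $\kappa=j$ then $N_J'=0$. For each of the other $T$ values of $\kappa$ we have $N_J'=N_J-1+\nu_\kappa$. Since $\sum_{k\ne j}\nu_k=T-N_J$,
\[ \E[N_J']=\frac{T(N_J-1)+(T-N_J)}{T+1}=\frac{T-1}{T+1}\,N_J . \]
This proves \eqref{eq:one}. By Lemma~\ref{lem:sim}, the filtered policy keeps a fraction $\frac{T-1}{T+1}$ of each $R_i(\Pp)$.

We apply \textbf{Shorten} successively at horizons $T,T-1,\dots,S+1$. The fraction kept is at least
\[ \prod_{t=S+1}^{T}\frac{t-1}{t+1}=\frac{S(S+1)}{T(T+1)} . \]
Each of the $T-S$ nested filters handles at most $T$ requests, which gives the running time.

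Deleting an arm and changing the length of the final run both preserve irrevocability. They also preserve the number of batches. The filter does not look at outcomes, so it can process a whole list at once and attach the extra plays to the list containing the $T$-th request.
\end{proof}

\subsection{Growth of the Optimal Reward}
\begin{corollary}\label{cor:growth}
For $1\le S\le T$ we have $\frac TS\,V(S)\le V(T)\le\frac{T(T+1)}{S(S+1)}\,V(S)$. Moreover, no step of an optimal policy with horizon $T$ has expected reward above $2V(T)/T$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, run an optimal policy that makes exactly $S$ plays. Then pick one of these plays uniformly and repeat its arm $T-S$ times. This gives $\E[N_i']=\frac TSN_i$, and Lemma~\ref{lem:sim} applies.

For the last statement, write $G_i(x)=\mu_ix$. Applying Lemma~\ref{lem:acct} to the policy stopped after $t-1$ and after $t$ steps shows that step $t$ earns $\E[\mu_{w_t}]$. By the same lemma, replaying arm $w_t$ at step $T+1$ would earn the same amount. This amount is therefore at most $V(T+1)-V(T)\le 2V(T)/T$.
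\end{proof}

\paragraph{Tight example.}
We use a simple form of the LP gap instance in~\cite{GMP}. Take $T$ arms. Each is \emph{good} with probability $p$, and then always pays $1$. Otherwise it always pays $0$. Step $s$ can pay only if one of the first $s$ distinct arms tried is good. Trying new arms until one pays, and then staying with it, is therefore optimal. For $t\le T$,
\[ V(t)=\sum_{s=1}^t\big(1-(1-p)^s\big). \]
The ratio $V(T)/V(S)$ equals $T/S$ at $p=1$ and tends to $\frac{T(T+1)}{S(S+1)}$ as $p\to0$. So every value between the two bounds occurs, and the fraction in Theorem~\ref{thm:main} cannot be improved even by solving the shorter problem from scratch.

\section{Multi-armed Bandits with Budgets}
\label{sec:budgets}
\textbf{Shorten} compensates the last arm with extra plays, and a budget can make these plays worthless. We now show how this changes the answer.

\begin{theorem}\label{thm:budget}
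Suppose that the arms may have budgets.
\begin{enumerate}
\item[(a)] For every integer $k\ge1$, a policy $\Pp$ with horizon $kS$ can be converted into a policy $\Pp'$ with horizon $S$ such that $R_i(\Pp')\ge R_i(\Pp)/k^2$ for all $i$.
\item[(b)] Let $1\le S<T$ and $\epsilon=1-S/T$. A policy $\Pp$ with horizon $T$ can be converted into a policy $\Pp'$ with horizon $S$ such that $R_i(\Pp')\ge\big(1-\frac{8}{\ln(1/\epsilon)}\big)R_i(\Pp)$ for all $i$.
\item[(c)] There is a constant $c>0$ such that, for arbitrarily small $\epsilon$, there are instances with play budgets and arbitrarily large $T$ in which $V((1-\epsilon)T)\le\big(1-\frac{c}{\ln(1/\epsilon)}\big)V(T)$. The same holds for reward budgets, with $\ln(1/\epsilon)$ replaced by $\ln(1/\epsilon)\ln\ln(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The example of Section~\ref{sec:global} shows that the constant in (a) is sharp as $S\to\infty$. The filters for (a) and (b) make no extra plays. By Lemma~\ref{lem:sim}, it suffices to bound $\E[N_i']$ for a fixed request sequence.

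\subsection{Part (a): Integer Ratios}
Give each arm an independent uniform color in $\{1,\dots,k\}$, and independently choose a uniform color to keep. Requests for arms of the other colors are virtual. The filter halts after $S$ real plays.

Fix $i$ and the colors of the other arms. Let $X_a$ be the number of requests for arms other than $i$ that have color $a$. Since $\sum_aX_a\le kS-N_i$, we have $\sum_a(S-X_a)_+\ge N_i$. For each $a$, with probability $1/k^2$ both the kept color and the color of $i$ equal $a$. In that event $N_i'\ge\min\{N_i,(S-X_a)_+\}$. Therefore
\[ \E[N_i']\ge\frac1{k^2}\sum_a\min\{N_i,(S-X_a)_+\}\ge\frac1{k^2}\min\Big\{N_i,\sum_a(S-X_a)_+\Big\}=\frac{N_i}{k^2}. \]
This proves (a).

\subsection{Part (b): Small Cuts}
The filter must save $m=\epsilon T$ plays with high probability, since otherwise an arm requested only at the very end is starved. If many arms share the horizon, discarding arms at random does this. If only a few do, we interrupt one of them at a random time, chosen on a logarithmic scale measured from the end.

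Let $\Lambda=\ln(1/\epsilon)$. We may assume $\Lambda\ge8$, as the claim is otherwise vacuous. Adding plays at the end does not decrease any $R_i$, so we may also assume that $\Pp$ makes exactly $T$ requests. Put $\eta=2/\Lambda$ and $b=\sqrt{mT}\ge1$, so that $T/b=b/m=e^{\Lambda/2}$. The filter marks requests as virtual by two independent rules, and halts after $S$ real plays.
\begin{enumerate}
\item Each arm is discarded independently with probability $\eta$, and all its requests are marked.
\item A step $\tau\in\{1,\dots,T\}$ is drawn with probability proportional to $1/(T-\tau+b)$. All requests for arm $w_\tau$ from step $\tau$ onward are marked.
\end{enumerate}
Since $\sum_{t=1}^T1/(T-t+b)\ge\ln(T/b)=1/\eta$, we have
\begin{equation}\label{eq:tau}
\Pr[\tau=t]\le\frac{\eta}{T-t+b}.
\end{equation}
Rule 1 marks $\eta N_i$ requests of arm $i$ in expectation. By \eqref{eq:tau}, Rule 2 marks in expectation at most $\sum_{t:\,w_t=i}\Pr[\tau=t]\,(T-t+1)\le\eta N_i$ of them. Let $F$ be the event that the rules mark fewer than $m$ requests of the whole sequence. Outside $F$, every unmarked request is played. Hence
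\[ \E[N_i']\ge(1-2\eta-\Pr[F])\,N_i . \]

We claim that $\Pr[F]\le\eta$. Let $z_j=\min\{N_j,m\}$ and $Z=\sum_jz_j$. Call a step \emph{late} if it is one of the last $z_j$ requests for its arm $j$. There are $Z$ late steps, and $F$ can occur only if $\tau$ is late. If $Z\le b$, then \eqref{eq:tau} gives $\Pr[F]\le Z\eta/b\le\eta$.

If $Z>b$, let $Y$ be the sum of $z_j$ over the discarded arms, and write $\E[Y]=am$. Then
\[ a=\frac{\eta Z}{m}>\frac{2e^{\Lambda/2}}{\Lambda}\ge\Lambda\ge8,
\qquad \mathrm{Var}[Y]\le\eta\sum_jz_j^2\le am^2 . \]
The event $F$ implies $Y<m$. By Chebyshev's inequality, $\Pr[F]\le a/(a-1)^2\le2/a\le\eta$.

In both cases $\E[N_i']\ge(1-6/\Lambda)N_i$, which proves (b).

\subsection{Part (c): A Hard Instance}
We build arms at geometrically growing time scales whose tests exactly fill the horizon. Fix integers $k,m\ge1$. Let $A=1$ for play budgets, and $A=\lceil2\ln(4k)\rceil$ for reward budgets. Define
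\[ x_0=Am,\qquad s_j=m\Big\lfloor\frac{x_{j-1}}{Am}\Big\rfloor,\qquad x_j=x_{j-1}+s_j\quad(1\le j\le k). \]
Let $T=x_k$ and $\epsilon=m/T$. Note that $\epsilon$ does not depend on $m$.

Arm $0$ pays $1/m$ per play, with a budget of $Am$ plays or, equivalently, of reward $A$. Each arm $j\in\{1,\dots,k\}$ is good with probability $p$, and otherwise is bad and pays nothing. A hint at its $s_j$-th play reveals its type. A good arm behaves as follows.
\begin{itemize}
\item \emph{Play budgets.} The arm is silent, pays $1/(px_j)$ per play, and has a budget of $x_j=2s_j$ plays.
\item \emph{Reward budgets.} Each play pays a jackpot of $1/p$ with probability $1/(2s_j)$, and otherwise pays $0$. The budget is $1/p$.
\end{itemize}
Let $f_j(x)/p$ be the expected payout of $x$ plays of a good arm $j$. In both versions the total payout never exceeds $1/p$, and
\[ f_j(s_j)\le\tfrac12,\qquad f_j(x_j)\ge1-\tfrac1{4k}. \]
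For reward budgets, the second bound holds because $x_j\ge As_j$ and $e^{-A/2}\le\frac1{4k}$.

\medskip\noindent\textbf{Horizon $T$.} Test the arms in the order $k,k-1,\dots,1$, playing arm $j$ for $s_j$ steps. Stay with the first good arm until the end, and play arm $0$ if there is none. Each arm $j\ge0$ is reached with probability at least $(1-p)^k$, with $x_j$ steps left. So $V(T)\ge(1-p)^k(k+A-\frac14)$.

\medskip\noindent\textbf{Horizon $T-m$.} Under any policy, arm $0$ contributes at most $A$ and every other arm contributes at most $1$. Take a deterministic optimal policy, and let $\nu_j$ be its number of plays of arm $j$ when arms $1,\dots,k$ are all bad. Since $\sum_j\nu_j\le(A-1)m+\sum_{j\ge1}s_j$, one of two cases holds.
\begin{itemize}
\item $\nu_0\le(A-1)m$. Then arm $0$ contributes at most $A-(1-p)^k$.
\item $\nu_j<s_j$ for some $j\ge1$. Suppose $j$ is the only good arm. The policy then behaves as if all arms were bad, unless it sees a jackpot, after which arm $j$ pays nothing more. The conditional expected payout of $j$ is thus $f_j(\nu_j)/p\le\frac1{2p}$. So arm $j$ contributes at most $1-\frac12(1-p)^{k-1}$.
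\end{itemize}
Hence $V(T-m)\le k+A-\frac12(1-p)^k$. For small enough $p$,
\[ \frac{V(T-m)}{V(T)}<1-\frac1{4(k+A)}, \]
and by Lemma~\ref{lem:hints} the same inequality holds for an ordinary instance.

For play budgets, $\epsilon=2^{-k}$, so $k+A=O(\ln(1/\epsilon))$. For reward budgets, $x_j\ge(1+\frac1{2A})x_{j-1}$, so $\ln(1/\epsilon)\ge\frac k{4A}=\Omega(k/\ln k)$. This gives $k+A=O(\ln(1/\epsilon)\ln\ln(1/\epsilon))$, and completes the proof of Theorem~\ref{thm:budget}.

\section{Multi-armed Bandits with Delayed Feedback}
\label{sec:delays}
Under delays, a shorter horizon means fewer plays and also fewer rounds of feedback. If the delay shrinks enough to preserve the rounds, Theorem~\ref{thm:main} still applies. Write $V_\delta$ for the optimal reward when every arm has delay $\delta$.

\begin{corollary}
Suppose there are no budgets, $1\le S\le T$, $\delta\ge1$ and $\delta'/\delta\le S/T$. Then $V_{\delta'}(S)\ge(S/T-\delta'/\delta)^2\,V_\delta(T)$.
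\end{corollary}
\begin{proof}
Split the horizon into $Q=\lceil T/\delta\rceil$ blocks of at most $\delta$ steps. No play depends on an outcome from its own block, so the optimal policy uses $Q$ batches. Apply Theorem~\ref{thm:main} to reduce it to $S-(Q-1)\delta'\ge S-T\delta'/\delta$ plays, and wait $\delta'$ steps between batches.
\end{proof}

We now keep the delays fixed. Let $\Gamma(T,\delta)$ be the supremum of $V(2T)/V(T)$ over instances with $V(T)>0$ and all $\delta_i\le\delta$, with budgets allowed.

\begin{theorem}\label{thm:delay}
For $0\le\delta\le T$ we have $\Gamma(T,\delta)\le32\,T^{8\delta/T}$. For $\delta\le T/9$ we have $\Gamma(T,\delta)\ge\frac1{5120}\,T^{2\delta/(3T)}$, even with equal delays and no budgets. Consequently, for $0\le\delta\le T$,
\[ \ln\Gamma(T,\delta)=\Theta\Big(1+\frac{\delta\ln T}{T}\Big). \]
\end{theorem}

The last statement follows from the first two, because $\Gamma$ is non-decreasing in $\delta$ and is at least $2$ (take one arm with a known reward). The upper bound in Step 1 adapts the block structured policies and priority scheduling of~\cite{GMP,GM13}, replacing the doubling of blocks in~\cite{GM13} by a general ratio. Steps 2 and 3 prove the lower bound.

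\subsection{Step 1: Geometric Blocks}
Since $V(2T)\le V_0(2T)$, it suffices to bound $V_0(2T)/V(T)$. The case $\delta=0$ is Theorem~\ref{thm:budget}(a). If $\delta>T/4$, the same result gives $V_0(2T)\le4T^2V_0(1)\le4T^2V(T)$, which suffices. Otherwise let $Q=\lfloor\frac T{4\delta}\rfloor\ge\frac T{8\delta}$ and $\rho=T^{1/Q}$. Put $c_{-1}=0$ and $c_r=\lfloor\rho^r\rfloor$ for $0\le r\le Q$.

For each arm $i$, run a private copy of the optimal delay-free policy with horizon $2T$, simulating all the other arms. Let $N_i$ be the number of plays of $i$ in this copy. The pairs $(G_i,N_i)$ are independent across arms, and
\[ \sum_i\E[N_i]\le2T,\qquad\sum_i\E[G_i(N_i)]=V_0(2T). \]
We execute this single-arm policy in rounds $r=0,\dots,Q$. The first $c_{r-1}$ outcomes and the private coins tell us whether $N_i>c_{r-1}$. If so, round $r$ brings the number of plays up to $c_r$ and waits for their feedback. If not, the arm quits. The total number of plays $M_i$ satisfies $\min\{N_i,T\}\le M_i\le\rho N_i$. The arm waits at most $Q\delta\le T/4$ steps before its last play.

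Each arm participates independently with probability $\frac1{8\rho}$. At each step we play the participating arm of lowest index that is ready to play. Let $X_i$ be the sum of $M_j$ over participating arms $j\ne i$, and let $Y_i=(\frac{3T}4-X_i)_+$. Then $\E[X_i]\le T/4$ and $\E[Y_i]\ge T/2$, and $Y_i$ is independent of arm $i$.

Until a participating arm $i$ makes its last play, every step is a play of $i$, a play of another arm, or a step in which $i$ waits. So $i$ gets at least $\min\{N_i,Y_i\}$ plays within $T$ steps. Since $N_i,Y_i\le2T$, concavity gives $G_i(\min\{N_i,Y_i\})\ge\frac{Y_i}{2T}G_i(N_i)$. A delayed policy is also a delay-free policy, so Lemma~\ref{lem:acct} applies, and
\[ V(T)\ge\frac1{8\rho}\cdot\frac14\sum_i\E[G_i(N_i)]=\frac{V_0(2T)}{32\rho}. \]
As $\rho\le T^{8\delta/T}$, this is the upper bound.

\subsection{Step 2: An Instance with Many Stages}
Let $1\le\delta\le T/9$. We now set
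\[ Q=\lceil T/\delta\rceil,\qquad K=\lceil5Q/4\rceil,\qquad\rho=T^{1/K}. \]
Then $12\le K\le\frac{5T}{4\delta}+\frac94\le\frac{3T}{2\delta}$, so $\rho\ge T^{2\delta/(3T)}$. The lower bound is trivial if $\delta=0$ or $\rho<2$, so assume $\rho\ge2$. Then $T\ge2^K\ge16K$, and $n=\lfloor\frac T{16K}\rfloor\ge\frac T{32K}$.

Take $n$ silent arms, each with delay $\delta$. An arm has $K$ independent hidden bits, each equal to $1$ with probability $1/\rho$. Bit $j$ is revealed by a hint at play $s_j=\lceil\rho^{j-1}\rceil$. The arm is \emph{good} if all its bits are $1$, which has probability $1/T$. A good arm pays $1$ per play, and any other arm pays $0$.

\begin{lemma}\label{lem:long}
In this instance, $V(2T)\ge\frac{T}{512K}$.
\end{lemma}
\begin{proof}
In round $j=1,\dots,K$, bring every arm whose first $j-1$ bits are $1$ up to $s_j$ plays, and then wait $\delta$ steps. Afterwards play a good arm, if there is one. In these rounds an arm makes at most $\sum_j\rho^{-(j-1)}s_j\le2K$ plays in expectation.

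Condition on arm $i$ being good. The other arms make at most $2Kn\le T/8$ plays in the rounds in expectation, so they make more than $T/4$ with probability at most $1/2$. One of them is good with probability at most $n/T\le1/16$. With probability at least $1/4$, neither happens. In that case, since at most $K\delta\le3T/2$ steps are spent waiting, arm $i$ gets at least $T/4$ of the $2T$ steps. Summing over $i$ gives $V(2T)\ge n\cdot\frac1T\cdot\frac14\cdot\frac T4=\frac n{16}$.
\end{proof}

\subsection{Step 3: The Cost of Skipping Stages}
With horizon $T$ there are only $Q$ rounds for $K$ stages. A policy must then pay for some stages before it knows whether they are needed.

\begin{lemma}\label{lem:short}
In this instance, $V(T)\le\frac{T}{(\rho-1)(K-Q)}$.
\end{lemma}
\begin{proof}
Let $D=K-Q$. Fix a policy and an arm $i$, and condition on the coins of the policy and the bits of all other arms. Let $R$ and $C$ be the conditional expected reward and number of plays of arm $i$. We show that $(\rho-1)D\,R\le C$. Averaging and summing over $i$ then proves the lemma.

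Split the horizon into $Q$ blocks of at most $\delta$ steps. Consider the execution in which arm $i$ is good. Let $t_r$ be the number of its plays in the first $r$ blocks, and let $k_r=|\{j:s_j\le t_r\}|$, so that $t_0=k_0=0$. Then $t_r\le\rho^{k_r}$, and $t_r\ge\rho^{k_r-1}$ if $k_r\ge1$. We may assume $t_Q\ge1$, since otherwise $R=0$. With $a=K-k_Q$,
\[ R=t_Q/T\le\rho^{-a}. \]

No play depends on an outcome from its own block. So whenever the first $k_{r-1}$ bits of arm $i$ are $1$, the plays agree with those of the good execution through block $r$. Hence
\[ C\ge\sum_{r=1}^Q(t_r-t_{r-1})\,\rho^{-k_{r-1}}. \]
The first non-zero term is at least $1$, so $C\ge1$. Let $d_r=k_r-k_{r-1}$. If $d_r\ge1$, the $r$-th term is at least $\rho^{d_r-1}-1\ge(\rho-1)(d_r-1)$. If $d_r=0$, it exceeds $(\rho-1)(d_r-1)$ trivially. Summing gives $C\ge(\rho-1)(k_Q-Q)=(\rho-1)(D-a)$.

If $a\ge D$, then $C/R\ge\rho^D\ge(\rho-1)D$. If $a<D$, then $\rho^a\ge a+1$ gives
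\[ C/R\ge(\rho-1)(D-a)(a+1)\ge(\rho-1)D. \qedhere \]
\end{proof}

Since $K-Q\ge K/5$ and $\rho-1\ge\rho/2$, Lemmas~\ref{lem:long} and~\ref{lem:short} give $V(2T)/V(T)\ge\rho/5120$. By Lemma~\ref{lem:hints}, ordinary instances come arbitrarily close to this ratio. This completes the proof of Theorem~\ref{thm:delay}.

\appendix
\section{Realizing Idealized Arms by i.i.d.\ Rewards}
\label{app:hints}
Arms that reveal their type at a prescribed depth are used in~\cite{G26a}, as examples that lie outside the i.i.d.\ model. Shamir's secret sharing~\cite{Shamir} brings such arms inside it.

\begin{proof}[Proof of Lemma~\ref{lem:hints}]
We make three changes in turn. Each moves the optimal rewards by an arbitrarily small amount.

\medskip\noindent\textbf{Silent arms.} Replace the unobserved payment $\mu(\theta)$ by an observed payment that equals $\mu(\theta)/h$ with probability $h$, and $0$ otherwise. Given $\theta$ and the past, the expected payout of a play is unchanged. The observations differ only after a non-zero payment, which occurs with probability at most $Hh$. So each optimum changes by at most $H^2h$ times the largest mean reward in the instance. Fix a small $h$.

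\medskip\noindent\textbf{Hints.} Suppose an arm has hints $b_1(\theta),\dots,b_K(\theta)$ at plays $s_1,\dots,s_K$, and let $q$ be a large prime. For each $j$, draw a polynomial $g_j$ over $\mathbb F_q$ of degree less than $s_j$, with $g_j(0)=b_j(\theta)$ and the other coefficients independent and uniform. These polynomials become part of the hidden parameter. In place of hints, every play now reports a label $(z,g_1(z),\dots,g_K(z))$, for a fresh uniform $z\in\mathbb F_q\setminus\{0\}$. Given the hidden parameter, the outcomes are i.i.d.

Condition on the event that, for every arm, the first $H$ points $z$ are distinct. This event is independent of the parameters and rewards, and it fails with probability at most $nH^2/(q-1)$. The total reward is bounded independently of $q$, so the effect of conditioning vanishes as $q\to\infty$.

Given the points, the first $s_j-1$ values of $g_j$ are uniform, and are independent of $\theta$, the rewards and the other polynomials. Together with the $s_j$-th value, they determine $b_j(\theta)$ by interpolation. Conversely, together with $b_j(\theta)$, they determine all later values. Thus a policy can compute the hints from the labels, and can generate the labels from the hints using private coins, in both cases play by play. The feedback of an arm arrives in the order of its plays, so this remains true under delays. The conditioned instance therefore has the same optimal rewards as the instance with hints.

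\medskip\noindent\textbf{Labels.} Assign distinct numbers in $(0,\xi)$ to the finitely many labels, and add the number of the label to the reward. If $\xi$ is smaller than every gap between reward values, the new reward determines both the old reward and the label. The total payout changes by at most $H\xi$ on every path. The feedback now consists of i.i.d.\ rewards alone, as required.
\end{proof}

\end{document}
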